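# Sharp asymptotics in estimation and detection of functions of infinitely many variables from anisotropic Sobolev classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function of infinitely many variables, with Sobolev smoothness $\sigma_j$ in the $j$th variable, is observed in Gaussian white noise of level $\varepsilon\to0$. For $\sum\sigma_j^{-1}<\infty$, Ingster and Stepanova found the logarithmic asymptotics of the minimax risk and of the separation rate. Under the same assumption we obtain sharp asymptotics in both problems, uniformly in the number of variables. On a set of noise levels of logarithmic density one, the formulas reduce to an explicit rate and an exact constant. We also find the order of the remainder in the logarithmic asymptotics and prove that neither quantity varies regularly in $\varepsilon$. For $\sum\sigma_j^{-1}=\infty$ and $\sigma_j\to\infty$, we show that detection has a sharp threshold, and we give sharp asymptotics in both problems under a regularity condition.

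**AMS subject classifications:** Primary 62G10; secondary 62G05, 62G20.

**Keywords and phrases:** Nonparametric estimation, signal detection, Gaussian white noise, anisotropic smoothness, count function.

## 1. Introduction

Statistical problems for functions of very many variables can be solved accurately if the smoothness grows from one variable to the next. We study how accurately, in the model
$$X_\varepsilon=f+\varepsilon W,\qquad f\in L_2([0,1]^d),\quad 1\le d\le\infty. \tag{1.1}$$
Here $W$ is Gaussian white noise, and $f$ lies in the periodic Sobolev ball with smoothness $\sigma_j$ in the $j$th direction. The estimation problem is described by the minimax integrated squared risk $R_\varepsilon^2$. The detection problem is described by the smallest $L_2$-norm $r_\varepsilon(\gamma)$ at which $f$ can be distinguished from zero with total error probability $\gamma$.

For fixed $d<\infty$, sharp asymptotics are due to Nussbaum [11] in estimation and to Ingster and Stepanova [7] in detection. The constants degenerate as $d\to\infty$. For $d=\infty$ and $s=\sum_j\sigma_j^{-1}<\infty$, Theorem 3.3 of [7] gives
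$$\log R_\varepsilon\sim\frac{2\log\varepsilon}{2+s},\qquad \log r_\varepsilon(\gamma)\sim\frac{4\log\varepsilon}{4+s}. \tag{1.2}$$
This leaves a factor $\varepsilon^{o(1)}$ undetermined.

To our knowledge, this factor has not been found since, even up to a constant. The papers [6, 9, 10] treat other classes of functions of infinitely many variables, in which the variables carry weights. Polynomial rates for classes with increasing smoothness appear in [12, 14]. Approximation numbers of anisotropic Sobolev embeddings are studied in [3, 5]; the strong equivalences there are for fixed $d$, and the constants in the $d$-uniform bounds of [3] depend on $\max_j\sigma_j$. Allard [1] expresses the minimax risk of an ellipsoid through its count function and evaluates it, in particular, when this function varies regularly. We shall see that the count function behind (1.2) never does.

In this paper we replace (1.2) by sharp asymptotics, with no additional assumption and uniformly in $1\le d\le\infty$ (Theorem 3.1). For most $\varepsilon$ they take a closed form, which contains the fixed-$d$ results of [7] (Theorem 3.2). The pure powers of $\varepsilon$ suggested by (1.2) are never the true rates (Theorem 3.3). We also treat the case $s=\infty$ (Theorem 3.4).

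The main idea is to compare the set of relevant frequencies with the lattice box circumscribed about it. In this box the first coordinates behave like continuous variables. For each of the other coordinates, it only matters whether it sits at an endpoint of its range.

Section 2 states the problems and the general results we need. Section 3 contains the main results, and Section 4 the proofs.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually lies between two positive constants. The constants $c,C$ may depend on $(\sigma_j)$ and $\gamma$. We put $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function.

## 2. Statement of the problem

### 2.1. Anisotropic Sobolev balls

Fix a sequence $0<\sigma_1\le\sigma_2\le\cdots$ with $\sigma_j\to\infty$. For a bounded sequence and $d=\infty$, the class below contains an infinite-dimensional ball, and uniformly consistent estimation is impossible.

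The index $l$ runs over $\mathbb Z^d$ if $d<\infty$, and over finitely supported integer sequences if $d=\infty$. Unless indicated otherwise, $j$ runs over $j\le d$. In the tensor product trigonometric basis, (1.1) becomes
$$X_l=\theta_l+\varepsilon\xi_l$$
with independent standard normal $\xi_l$. As in [7], the Sobolev ball is the ellipsoid
$$\Theta=\Big\{\theta:\sum_l c_l^2\theta_l^2\le1\Big\},\qquad c_l^2=\sum_j(2\pi|l_j|)^{2\sigma_j}.$$

### 2.2. Minimax risk and separation radius

Let
$$R_\varepsilon^2=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2,\qquad
\gamma_\varepsilon(r)=\inf_\chi\Big(\mathbf E_0\chi+\sup_{\theta\in\Theta,\ \|\theta\|\ge r}\mathbf E_\theta(1-\chi)\Big),$$
where the infima are over all estimators and all tests. For a fixed $\gamma\in(0,1)$, define the separation radius and the number $u>0$ by
$$r_\varepsilon(\gamma)=\inf\{r:\gamma_\varepsilon(r)\le\gamma\},\qquad \gamma=2\Phi(-u/2).$$
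The separation rate of [7] is the order of $r_\varepsilon(\gamma)$. To treat both problems together, we use an index $p\in\{2,4\}$ and write
$$\rho_2=R_\varepsilon,\qquad\rho_4=r_\varepsilon(\gamma).$$

### 2.3. Some general results

Put
$$N(t)=\operatorname{card}\{l:c_l\le t\},\qquad M(t)=\sum_l(1-c_l/t)_+^2,\qquad I(t)=\sum_l(1-c_l^2/t^2)_+^2 .$$
The next statement is a variational form of the theorems of Pinsker [13] and Ermakov [4]; see also [8] and [1, (17)]. It is not new. We include the classical proof in Section 4.1 because we need uniformity in $d$.

**Theorem 2.1.** *As $\varepsilon\to0$, uniformly in $1\le d\le\infty$,*
$$R_\varepsilon^2\sim\min_{t>0}\{t^{-2}+\varepsilon^2M(t)\},\qquad r_\varepsilon^2(\gamma)\sim\min_{t>0}\{t^{-2}+u\varepsilon^2\sqrt{2I(t)}\}. \tag{2.1}$$
*The maximal risk of the estimator $(1-c_l/t)_+X_l$ is at most the first expression in braces. Let*
$$Y_t=(2I(t))^{-1/2}\sum_l(1-c_l^2/t^2)_+(\varepsilon^{-2}X_l^2-1).$$
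*If $t\to\infty$ and $r^2$ equals the second expression in braces, then the test $\mathbb I(Y_t>u/2)$ has total error at most $\gamma+o(1)$ at radius $r$.*

## 3. Main results

The lattice box circumscribed about $\{l:c_l\le t\}$ has half-sides and cardinality
$$K_j=K_j(t)=\Big\lfloor\frac{t^{1/\sigma_j}}{2\pi}\Big\rfloor,\qquad B(t)=\prod_j(2K_j(t)+1).$$
The function $B$ is right-continuous and jumps at the points $t_{jk}=(2\pi k)^{\sigma_j}$, $k\ge1$. Let $J(t)$ be the number of $j$ with $K_j(t)\ge1$.

### 3.1. Sharp asymptotics for summable $\sigma_j^{-1}$

In this subsection we make the assumption of [7],
$$\sum_{j=1}^\infty\sigma_j^{-1}<\infty. \tag{3.1}$$
Put
$$s=\sum_j\sigma_j^{-1},\qquad \kappa=\frac{\prod_j\Gamma(1+1/(2\sigma_j))}{\Gamma(1+s/2)} .$$
Both are bounded away from zero and infinity uniformly in $d$. Let $\eta_j$ be independent Bernoulli variables, and define
$$Q_t=\sum_{j:\,K_j\ge1}\frac{(2\pi K_j)^{2\sigma_j}}{t^2}\,\eta_j,\qquad \mathbf P(\eta_j=1)=\frac{2}{2K_j+1}.$$
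This sum has only $J(t)=o(\log t)$ terms. Finally, let
$$\varphi(q)=2\int_0^1(1-y)(y^2-q)_+^{s/2}\,dy,\qquad \psi(q)=\frac{16\,(1-q)_+^{2+s/2}}{(s+2)(s+4)} .$$

**Theorem 3.1.** *Assume (3.1). As $\varepsilon\to0$, uniformly in $1\le d\le\infty$,*
$$R_\varepsilon^2\sim\inf_{t>0}\big\{t^{-2}+\varepsilon^2\kappa B(t)\,\mathbf E\varphi(Q_t)\big\}, \tag{3.2}$$
$$r_\varepsilon^2(\gamma)\sim\inf_{t>0}\big\{t^{-2}+u\varepsilon^2\big(\kappa B(t)\,\mathbf E\psi(Q_t)\big)^{1/2}\big\}. \tag{3.3}$$

The variable $Q_t$ matters only near the jumps $t_{jk}$ with $k\le\sigma_j$. We measure closeness to these jumps by
$$\lambda(t)=\sum_j\sum_{1\le k\le\sigma_j}\frac1k\min\Big(\frac t{t_{jk}},\frac{t_{jk}}t\Big)^2 .$$
Away from them, the rates are the reciprocals of
$$\tau_p=\tau_p(\varepsilon)=\min\{t:(\varepsilon t)^pB(t)\ge1\},\qquad p=2,4 .$$

**Theorem 3.2.** *Assume (3.1). In (i) and (ii), let $\varepsilon\to0$ along a sequence, with $d\le\infty$ allowed to depend on $\varepsilon$.*

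*(i) If $\lambda(\tau_2)\to0$, then*
$$R_\varepsilon\sim\frac{c_*}{\tau_2},\qquad c_*=\Big(\frac{(1+2/s)^{s/2}\,\kappa}{s+1}\Big)^{1/(s+2)}. \tag{3.4}$$

*(ii) If $\lambda(\tau_4)\to0$, then, uniformly in $r>0$,*
$$\gamma_\varepsilon(r)=2\Phi\big(-\tfrac12C_*(r\tau_4)^{2+s/2}\big)+o(1),\qquad C_*^2=\frac{s^{s/2}(s+2)}{\kappa\,(s+4)^{1+s/2}}. \tag{3.5}$$

*(iii) For $d=\infty$, both conditions hold as $\varepsilon\to0$ along a set $\mathcal E$ such that $L^{-1}\int_{e^{-L}}^1\mathbb I(\varepsilon\in\mathcal E)\,d\varepsilon/\varepsilon\to1$ as $L\to\infty$.*

**Theorem 3.3.** *Assume (3.1), and let $d=\infty$, $p\in\{2,4\}$ and $\ell=\log(1/\varepsilon)$.*

*(i) We have*
$$\rho_p=\varepsilon^{p/(p+s)}e^{-\Delta_p},\qquad \Delta_p\asymp\sum_{j=1}^\infty\min(1,\ell/\sigma_j).$$
*In particular, $\Delta_p=o(\ell)$ and $\Delta_p\to\infty$.*

*(ii) The function $\varepsilon\mapsto\rho_p$ is not regularly varying at zero.*

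**Remark 3.1.** For fixed $d<\infty$ we have $\lambda(t)\to0$ and $B(t)\sim\pi^{-d}t^s$, so that $\tau_p\sim(\pi^d\varepsilon^{-p})^{1/(p+s)}$. Then (3.4) and (3.5) give the rates and constants of Theorems 3.1 and 3.2 of [7]. Relation (1.2) is the statement $\Delta_p=o(\ell)$.

**Remark 3.2.** Let $t_\varepsilon$ attain the infimum in (3.2) or (3.3) up to a factor $1+o(1)$, and let $\delta_\varepsilon\to0$ slowly enough. By (4.6) and (4.7) below, the estimator or test of Theorem 2.1 with $t=(1-\delta_\varepsilon)t_\varepsilon$ attains the sharp asymptotics.

**Remark 3.3.** The exceptional set in Theorem 3.2 cannot be removed in general. We show in Section 4.4 that (3.4) fails along some sequence $\varepsilon\to0$ if $\sigma_j=2^j$ and $d=\infty$.

### 3.2. Sharp asymptotics for non-summable $\sigma_j^{-1}$

Now let $d=\infty$, and put
$$Z(h)=\sum_jZ_j(h),\qquad Z_j(h)=\log\sum_{k\in\mathbb Z}\exp\big(-h(2\pi|k|)^{2\sigma_j}\big),$$
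$$A(x)=\sum_{j:\,\sigma_j\le x}\sigma_j^{-1},\qquad \mu(x)=\max_{y\le x}\operatorname{card}\{j:y-1<\sigma_j\le y\}.$$

**Theorem 3.4.** *Let $d=\infty$ and $\sum_j\sigma_j^{-1}=\infty$. Then $r_\varepsilon(\gamma)\sim r_\varepsilon(\gamma')$ for all $\gamma,\gamma'\in(0,1)$, and a projection estimator is asymptotically minimax. If, in addition,*
$$\log\big(\mu(x)\log x\big)=o\big(\min\{A(\sqrt x),e^x\}\big),\qquad x\to\infty, \tag{3.6}$$
*then, for $p=2,4$,*
$$\rho_p^{-2}\sim\sup_{h>0}\frac{p\log(\sqrt h/\varepsilon)-Z(h)}{h}. \tag{3.7}$$

**Remark 3.4.** Condition (3.6) holds for $\sigma_j=j$, for $\sigma_j=\log^\beta(j+1)$ with $\beta>0$, and whenever $j^\alpha\le\sigma_j=o(j)$ for some $\alpha>0$. Some restriction is needed in (3.7), since $Z\equiv\infty$ if $\sigma_j$ grows slowly enough. We do not claim that (3.6) is the weakest one.

**Corollary 3.1.** *Let $d=\infty$, $\sigma_j=j^\alpha$, $\ell=\log(1/\varepsilon)$ and $g(x)=x-\log(1+2\lfloor e^x/(2\pi)\rfloor)$.*

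*(i) If $\alpha>1$, then*
$$\Delta_p\sim\frac1{p+s}\Big(\frac{p\ell}{p+s}\Big)^{1/\alpha}\int_0^\infty g(y^{-\alpha})\,dy .$$

*(ii) If $\alpha=1$, then $\log\rho_p\sim-p\ell/\log\ell$.*

*(iii) If $0<\alpha<1$, then $\log\rho_p\sim-(p\ell/C_\alpha)^\alpha$, where*
$$C_\alpha=\sum_{k\ge1}(\log(2\pi k))^{-1/\alpha}\log\frac{2k+1}{2k-1}.$$

## 4. Proofs of Theorems

### 4.1. Proof of Theorem 2.1

Each function minimized in (2.1) is continuously differentiable and tends to infinity at both ends of $(0,\infty)$. Let $T$ be a minimizer. Both $M(t)$ and $I(t)$ lie between $N(t/2)/4$ and $N(t)$, and $N$ lies between its versions for $d=1$ and $d=\infty$. Hence, uniformly in $d$, the minimum tends to zero, and $T,M(T),I(T)\to\infty$.

*Estimation.* The estimator has squared bias at most $t^{-2}$ and variance $\varepsilon^2M(t)$. This gives the upper bound.

Let $E^2$ be the minimum. Differentiation at $T$ gives
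$$\varepsilon^2\sum_lc_l(T-c_l)_+=1,\qquad E^2=\varepsilon^2\sum_l(1-c_l/T)_+ .$$
Keeping only $l=(k,0,0,\dots)$ in the first sum, we get $\varepsilon^2T^{2+1/\sigma_1}\le C$. Thus $\varepsilon^2T^2\le C\varepsilon^{2/(2\sigma_1+1)}$.

Fix $\delta\in(0,1)$. Take the prior with $\theta_0=0$ and independent $\theta_l\sim\mathcal N(0,(1-\delta)\varepsilon^2(T/c_l-1)_+)$ for $l\neq0$. Its Bayes risk is at least $(1-\delta)(E^2-\varepsilon^2)$.

Under this prior, $\sum c_l^2\theta_l^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights add up to $1-\delta$, and each is at most $\varepsilon^2T^2$. The exponential Markov inequality gives
$$\mathbf P(\theta\notin\Theta)\le\exp\big(-\delta^2/(8\varepsilon^2T^2)\big)=o(\varepsilon^4).$$
Since $c_l\ge1$ for $l\ne0$, we have $\mathbf E\|\theta\|^4\le3$, and $\Theta\cap\{\theta_0=0\}$ lies in the unit ball. Projecting estimators onto that ball, we obtain
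$$(1-\delta)(E^2-\varepsilon^2)\le R_\varepsilon^2+\mathbf E\big[(1+\|\theta\|)^2\,\mathbb I(\theta\notin\Theta)\big]=R_\varepsilon^2+o(\varepsilon^2).$$
As $E^2/\varepsilon^2\ge M(T)\to\infty$, the lower bound follows.

*Detection.* Put $w_l=(1-c_l^2/t^2)_+$ and $I=I(t)$. Let $\theta\in\Theta$ and $\|\theta\|^2\ge t^{-2}+u\varepsilon^2\sqrt{2I}$. Since $\sum w_l\theta_l^2\ge\|\theta\|^2-t^{-2}$, the mean $m$ of $Y_t$ is at least $u$. Moreover, $Y_t-m$ is the sum of $(2I)^{-1/2}\sum w_l(\xi_l^2-1)$ and a centered variable with variance at most $4m/\sqrt{2I}$. The first is asymptotically standard normal by Lyapunov's theorem. The second is $o_P(m)$, uniformly in $\theta$. So the total error is at most $\gamma+o(1)$.

Now take $t=T$, and denote the minimum by $\varrho^2(u)$. Put $\theta_l=\pm\varepsilon v_l$ with independent fair signs, where $v_l^2=2uw_l/\sqrt{2I}$. Differentiation at $T$ gives $\sum c_l^2\theta_l^2=1$, and hence $\|\theta\|^2=\varrho^2(u)$. Also $\sum v_l^4=2u^2$ and $\max_l v_l^2\to0$.

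We have $\log\cosh x=x^2/2-x^4/12+O(x^6)$. Under the null hypothesis, the log-likelihood ratio $\sum(\log\cosh(v_l\xi_l)-v_l^2/2)$ therefore converges in law to $\mathcal N(-u^2/2,u^2)$. Together with the upper bound, this gives $\gamma_\varepsilon(\varrho(u))\to2\Phi(-u/2)$ for every $u>0$.

For $u'<u<u''$ we thus eventually have
$$(u'/u)\varrho^2(u)\le\varrho^2(u')\le r_\varepsilon^2(\gamma)\le\varrho^2(u'')\le(u''/u)\varrho^2(u).$$
Let $u',u''\to u$. □

### 4.2. Count function

The first lemma is the standard link between $N$ and the rates (cf. [7, Sec. 4.2.1]), with two elementary additions. Put $T_p=\min\{t:(\varepsilon t)^pN(t)\ge1\}$.

**Lemma 4.1.** *Let $d=\infty$. Then $\rho_p\asymp1/T_p$, and $\tau_p\le T_p\le\tau_p\sqrt{J(\tau_p)}$ for small $\varepsilon$. If $\sum\sigma_j^{-1}=\infty$, then*
$$N(xt)/N(t)\to\infty\quad\text{as }t\to\infty,\text{ for every }x>1, \tag{4.1}$$
*and $\rho_p\sim1/T_p$.*

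*Proof.* We have $N(t)\le B(t)\le N(t\sqrt{J(t)})$ when $J(t)\ge1$. This gives the bounds on $T_p$.

Write the functions in (2.1) as $t^{-2}+\varepsilon^2F_p(t)$. For each $x>1$,
$$c(x)N(t/x)^{2/p}\le F_p(t)\le CN(t)^{2/p}.$$
Also $\varepsilon^2N(t)^{2/p}<t^{-2}$ for $t<T_p$, and $\varepsilon^2N(T_p)^{2/p}\ge T_p^{-2}$. Letting $t\uparrow T_p$ bounds the minimum by $CT_p^{-2}$. Considering $t\le2T_p$ and $t>2T_p$ separately bounds it below by $cT_p^{-2}$.

If (4.1) holds, then $T_p^2\varepsilon^2F_p(xT_p)$ tends to $0$ for $x<1$ and to $\infty$ for $x>1$. Hence $\rho_p\sim1/T_p$.

To prove (4.1), let $N_D$ be the count function for a fixed $d=D$. By comparison with volume, $N_D(z)\sim C_Dz^{s_D}$, where $s_D=\sum_{j\le D}\sigma_j^{-1}$. Fix the coordinates $l_j$, $j>D$, and suppose that they contribute $a\le t^2$ to $c_l^2$. Put $z^2=x^2t^2-a\ge(x^2-1)t^2$. These coordinates have $N_D(z)$ completions counted in $N(xt)$, and at most $N_D(z/x)$ completions counted in $N(t)$. Thus $\liminf N(xt)/N(t)\ge x^{s_D}$ for every $D$. □

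The next lemma is the main step. Put
$$G_t(x)=\kappa B(t)\,\mathbf E(x-Q_t)_+^{s/2}.$$
The ratio $N(t)/B(t)$ can be arbitrarily small when many $\sigma_j$ are close together, so an additive error $o(B(t))$ would not suffice. We obtain relative errors by allowing a small shift of the argument.

**Lemma 4.2.** *Assume (3.1). For each $\delta\in(0,1)$ there is $t_0$ such that, for all $t\ge t_0$, $1\le d\le\infty$ and $x\in[0,1]$,*
$$N(t\sqrt x)\le(1+\delta)G_t(x+\delta),\qquad G_t(x)\le(1+\delta)N(t\sqrt{x+\delta}). \tag{4.2}$$

*Proof.* We consider only $j$ with $K_j\ge1$. Let the $l_j$ be independent and uniform on $\{-K_j,\dots,K_j\}$. Put $V_j=(2\pi|l_j|)^{2\sigma_j}/t^2$ and $S=\sum_jV_j$. Then
$$N(t\sqrt x)\ge B(t)\mathbf P(S\le x),\quad\text{with equality for }x\le1. \tag{4.3}$$
We may take $\eta_j=\mathbb I(|l_j|=K_j)$, so that $Q_t=\sum_jV_j\eta_j$. For an integer $D$, set
$$S'=\sum_{j\le D}V_j,\quad Q'=\sum_{j\le D}V_j\eta_j,\quad Q''=\sum_{j>D}V_j\eta_j,\quad U=\sum_{j>D}V_j(1-\eta_j).$$
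Then $S=S'+Q''+U$ and $Q_t=Q'+Q''$.

*The coordinates $j>D$.* We have
$$\mathbf E(V_j\mid\eta_j=0)\le\frac2{2K_j-1}\int_0^{K_j}(y/K_j)^{2\sigma_j}dy\le\frac1{\sigma_j}.$$
Take $D$ so large that $\sum_{j=D+1}^\infty\sigma_j^{-1}\le\delta^2/8$. By Markov's inequality, for *every* value of $(\eta_j)_{j>D}$,
$$\mathbf P\big(U\le\delta/2\mid(\eta_j)_{j>D}\big)\ge1-\delta/4. \tag{4.4}$$

*The coordinates $j\le D$.* Let $D'=\min(D,d)$. As $t\to\infty$, we have $\mathbf P(Q'=0)\to1$, and $S'$ converges in law to $\sum_{j\le D'}W_j^{2\sigma_j}$, where the $W_j$ are independent and uniform on $[0,1]$. The limit law is continuous, so the distribution functions converge uniformly. By Dirichlet's integral, the limit distribution function equals $\kappa_{D'}y^{s_{D'}/2}$ for $y\in[0,1]$. Here $s_{D'},\kappa_{D'}$ are the values of $s,\kappa$ for $d=D'$.

As $D\to\infty$, this function tends to $F(y)=\kappa y_+^{s/2}$, uniformly in $y\in[0,1]$ and in $d$. Moreover, $\inf_dF(\delta/2)>0$. We can therefore choose $D$, and then $t_0$, such that for all $t\ge t_0$ and all $d$,
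$$\mathbf P(Q'=0)\ge1-\delta/4,\qquad \sup_{0\le y\le1}|\mathbf P(S'\le y)-F(y)|\le\tfrac\delta5F(\delta/2).$$
Apply the last bound at $y$ and at $\min(y+\delta/2,1)$. For all $y\le1$ we obtain
$$\mathbf P(S'\le y)\le(1+\tfrac\delta4)F(y+\delta),\qquad F(y)\le(1+\tfrac\delta4)\mathbf P(S'\le y+\tfrac\delta2); \tag{4.5}$$
for $y<0$ both left-hand sides vanish.

*Conclusion.* The two groups of coordinates are independent. Conditioning on $Q''$ and using (4.5), we get
$$\mathbf P(S\le x)\le(1+\tfrac\delta4)\,\mathbf EF(x+\delta-Q'')\le\frac{1+\delta/4}{\mathbf P(Q'=0)}\,\mathbf EF(x+\delta-Q_t).$$
Conditioning on $(\eta_j)_{j>D}$ and using (4.4) and (4.5), we get
$$\mathbf P(S\le x+\delta)\ge\mathbf P\big(S'\le x-Q''+\tfrac\delta2,\ U\le\tfrac\delta2\big)\ge\frac{1-\delta/4}{1+\delta/4}\,\mathbf EF(x-Q'').$$
Since $Q''\le Q_t$ and $(1+\delta/4)/(1-\delta/4)\le1+\delta$, the lemma follows from (4.3). □

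### 4.3. Proof of Theorem 3.1

For $b>0$,
$$b^2M(bt)=2\int_0^b(b-y)N(ty)\,dy,\qquad b^2I(t\sqrt b)=2\int_0^b(b-x)N(t\sqrt x)\,dx .$$
Define
$$\tilde M(t)=2\int_0^1(1-y)G_t(y^2)\,dy=\kappa B(t)\mathbf E\varphi(Q_t),$$
$$\tilde I(t)=2\int_0^1(1-x)G_t(x)\,dx=\tfrac12\kappa B(t)\mathbf E\psi(Q_t).$$
Lemma 4.2, with $\delta^2$ in place of $\delta$, gives for large $t$ and $y\in[0,1]$
$$N(ty)\le(1+\delta)G_t((y+\delta)^2),\qquad G_t(y^2)\le(1+\delta)N(t(y+\delta)).$$
Integrate the first inequality against $2(1-\delta-y)$ over $[0,1-\delta]$, and the second against $2(1-y)$ over $[0,1]$. Shifting the variable by $\delta$, we find
$$\frac{(1-\delta)^2}{1+\delta}M((1-\delta)t)\le\tilde M(t)\le(1+\delta)^3M((1+\delta)t). \tag{4.6}$$
In the same way, (4.2) gives
$$\frac{(1-\delta)^2}{1+\delta}I(t\sqrt{1-\delta})\le\tilde I(t)\le(1+\delta)^3I(t\sqrt{1+\delta}). \tag{4.7}$$
These inequalities hold for $t\ge t_0(\delta)$ and all $d$.

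For fixed $t$, both $\tilde M(t)$ and $\tilde I(t)$ are bounded in $d$. So the infima in (2.1), (3.2) and (3.3) tend to zero uniformly in $d$, and for small $\varepsilon$ only $t\ge2t_0(\delta)$ is relevant. By (4.6) and (4.7), the ratios of the corresponding infima are $1+O(\delta)$. It remains to use Theorem 2.1 and let $\delta\to0$. □

### 4.4. Proof of Theorem 3.2

We use the elementary relations
$$\log B(t)=\sum_{(j,k):\,t_{jk}\le t}\omega_k,\quad \omega_k=\log\frac{2k+1}{2k-1}\le\frac2k,\qquad \sum_{k=k_1}^{k_2}\frac1k\le\frac1{k_1}+\log\frac{k_2}{k_1}. \tag{4.8}$$

**Lemma 4.3.** *Assume (3.1). Let $t\to\infty$ and $\lambda(t)\to0$, where $d$ may vary with $t$. Then $B(xt)\sim x^sB(t)$ and $N(xt)\sim\kappa x^sB(t)$ for each $x>0$.*

*Proof.* We have $\lambda(xt)\le\max(x,1/x)^2\lambda(t)\to0$. It therefore suffices to prove the first claim for $x>1$ and the second for $x=1$.

In $\log(B(xt)/B(t))$, the pairs with $k\le\sigma_j$ contribute at most $2x^2\lambda(t)$. For a given $j$, the pairs with $k>\sigma_j$ contribute at most $2(1+\log x)/\sigma_j$ by (4.8), and this contribution tends to $\sigma_j^{-1}\log x$. Dominated convergence proves the first claim.

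Also by dominated convergence,
$$\mathbf EQ_t\le\lambda(t)+\sum_{j:\,K_j>\sigma_j}K_j^{-1}\to0 .$$
Lemma 4.2, applied at $x=1$ and at $x=1-\delta$, now gives $N(t)\sim\kappa B(t)$. □

**Lemma 4.4.** *Assume (3.1), and let $d=\infty$. Then $\sum_{i=1}^L\lambda(e^i)=o(L)$.*

*Proof.* Only $j$ with $\sigma_j\ge1$ contribute. Summing first over $i$, we bound the contribution of $j$ by $3b_j$, where
$$b_j=\sum_{1\le k\le\sigma_j}k^{-1}\min\big(1,e^{2L}/t_{jk}^2\big).$$
For fixed $j$ this is bounded in $L$. If $\sigma_j\le L$, put $n=e^{L/\sigma_j}$. Then
$$b_j\le1+\log n+n^2\sum_{k>n}k^{-3}\le4L/\sigma_j.$$
If $\sigma_j>L$, then $b_j\le2(e/(2\pi))^{2\sigma_j}\le1/\sigma_j$. Hence $\sum_jb_j/L\to0$ by dominated convergence. □

*Proof of (i) and (ii).* Passing to subsequences, we may assume that $s$ and $\kappa$ converge. Let $\tau=\tau_p$; it tends to infinity uniformly in $d$. The quantity $(\varepsilon x\tau)^pB(x\tau)$ is less than $1$ for $x<1$ and at least $1$ for $x\ge1$. So Lemma 4.3 gives $(\varepsilon\tau)^pB(\tau)\to1$.

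By the same lemma and the integral formulas for $M$ and $I$, for each $x>0$,
$$\tau^2\varepsilon^2M(x\tau)\sim\frac{2\kappa x^s}{(s+1)(s+2)}\qquad(p=2),$$
$$\tau^2u\varepsilon^2\sqrt{2I(x\tau)}\sim4u\Big(\frac{\kappa x^s}{(s+2)(s+4)}\Big)^{1/2}\qquad(p=4).$$
The left-hand sides are monotone in $x$, so we may pass to the limit in the minima (2.1). We have
$$\min_{x>0}(x^{-2}+ax^q)=(1+2/q)(qa/2)^{2/(q+2)}.$$
This gives $\tau_2R_\varepsilon\sim c_*$ and $\tau_4r_\varepsilon(\gamma)\sim(u/C_*)^{2/(s+4)}$. The second relation holds for every $\gamma$, and $\gamma_\varepsilon(r)$ is monotone in $r$. Hence (3.5) follows.

*Proof of (iii).* Fix $\delta>0$ and an integer $L$. Call $i\in\{1,\dots,L\}$ *bad* if $\lambda(e^i)>\delta e^{-2}$. By Lemma 4.4 there are $o(L)$ bad indices. If $0<\log(1/\varepsilon)\le L$, then $1<\tau_p\le e^L$. If also $\lambda(\tau_p)>\delta$, then $\tau_p\in(e^{i-1},e^i]$ for a bad $i$.

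The inequality $\tau_p\le t$ is equivalent to $\log(1/\varepsilon)\le\log t+p^{-1}\log B(t)$. So the values of $\log(1/\varepsilon)$ with $\tau_p\in(e^{i-1},e^i]$ form an interval of length
$$1+p^{-1}\sum_j\log\frac{2K_j(e^i)+1}{2K_j(e^{i-1})+1}.$$
Each term of the sum is at most $\log(1+2e^{1/\sigma_1})$. We use this bound for $j\le D$. For $j>D$ we sum over all $i\le L$ and use $2K_j(e^L)+1\le e^{L/\sigma_j}$. The total length over bad $i$ is then at most
$$(1+CD)\,o(L)+L\sum_{j>D}\sigma_j^{-1}.$$
As $D$ is arbitrary, the set $\{\log(1/\varepsilon):\lambda(\tau_p)>\delta\}$ has density zero, for each $\delta$ and both $p$. A diagonal argument in $\delta$ yields $\mathcal E$. □

*Proof of Remark 3.3.* Let $\sigma_j=2^j$ and $m_j=t^{1/\sigma_j}/(2\pi)$. Since $m_{j-1}=2\pi m_j^2$, the sum $\sum_{m_j\ge1}1/m_j$ is bounded in $t$. By (4.8), $B(t)\le CB(t/2)$. Hence $\tau_2(a\varepsilon)\le\tau_2(\varepsilon)/2$ for some constant $a\ge2$.

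On the other hand, $B$ jumps by a factor of at least $3$ at $t_{j1}$. So $\tau_2$ is constant on intervals $[\varepsilon_j,\sqrt2\varepsilon_j]$ with $\varepsilon_j\to0$.

Let $f(v)$ be the first minimum in (2.1) as a function of $v=\varepsilon^2$. It is increasing and concave. If (3.4) held for all $\varepsilon\to0$, we would have $f(2\varepsilon_j^2)\sim f(\varepsilon_j^2)$. Concavity would give $f(a^2\varepsilon_j^2)\sim f(\varepsilon_j^2)$, which contradicts $\tau_2(a\varepsilon_j)\le\tau_2(\varepsilon_j)/2$. □

### 4.5. Proofs of Theorem 3.3 and Corollary 3.1

Let $L=\log\tau_p$. By Lemma 4.1 and the definition of $\tau_p$,
$$\log(1/\rho_p)=L+O\big(1+\log J(e^L)\big), \tag{4.9}$$
$$p(L-1)+\log B(e^{L-1})<p\ell\le pL+\log B(e^L). \tag{4.10}$$

*Proof of Theorem 3.3(i).* Let $g$ be as in Corollary 3.1. We have $g(x)=x$ for $0\le x<\log(2\pi)$, and $\log(2\pi/3)\le g(x)\le\log(2\pi)$ for larger $x$. Hence
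$$sL-\log B(e^L)=\sum_jg(L/\sigma_j)\asymp H(L),\qquad H(L)=\sum_j\min(1,L/\sigma_j).$$
The function $H$ is increasing and concave, tends to infinity, and is $o(L)$. Also $J(e^L)\le H(L)$. By (4.10), $(p+s)L-p\ell\asymp H(L)$. So $L\sim p\ell/(p+s)$ and $H(L)\asymp H(\ell)$. The error in (4.9) is $o(H(L))$, and the claim follows. □

*Proof of Theorem 3.3(ii).* Let $f(v)=\min_t\{t^{-2}+vF_p(t)\}$, with $F_p$ as in the proof of Lemma 4.1, and let $t_v$ be a minimizer. Suppose that $\rho_p$ varies regularly. By (i), $f$ then varies regularly at zero with index $\beta=p/(p+s)$.

For all $x>0$ we have $f(xv)\le f(v)+(x-1)vF_p(t_v)$. Divide by $f(v)$, let $v\to0$, and then let $x\to1$ from either side. This gives
$$vF_p(t_v)\sim\beta f(v),\qquad t_v^{-2}\sim(1-\beta)f(v).$$
Thus $t_{xv}/t_v\to x^{-\beta/2}$ and $F_p(t_{xv})/F_p(t_v)\to x^{\beta-1}$. Since $f$ is continuous, every large $t$ is asymptotic to some $t_v$. As $F_p$ is monotone, it varies regularly with index $2(1-\beta)/\beta=2s/p$. That is, $M$ (for $p=2$) or $I$ (for $p=4$) varies regularly with index $s$.

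The functions $t^2M(t)/2$ and $x^2I(\sqrt x)/2$ are twice iterated integrals of $N(t)$ and $N(\sqrt x)$. By the monotone density theorem [2, Theorem 1.7.2], a monotone function whose integral varies regularly with index $a>0$ varies regularly with index $a-1$. Applying this twice shows that $N$ varies regularly with index $s$. By Karamata's theorem [2, Theorem 1.7.1],
$$e^{Z(h)}=\sum_le^{-hc_l^2}\sim\Gamma(1+s/2)N(h^{-1/2}),\qquad h\to0.$$
Hence $Z(h)-Z(2h)\to(s/2)\log2$.

However, each difference $Z_j(h)-Z_j(2h)$ is nonnegative and tends to $(2\sigma_j)^{-1}\log2$ for fixed $j$. Take $h_i=(2\pi)^{-2\sigma_i}$, and keep the terms $j\le D$ and $j=i$. Letting $i\to\infty$ and then $D\to\infty$, we get
$$\liminf_{i\to\infty}\big(Z(h_i)-Z(2h_i)\big)\ge\frac s2\log2+\log\frac{1+2e^{-1}}{1+2e^{-2}} .$$
This is a contradiction. □

*Proof of Corollary 3.1.* The error in (4.9) is now $O(\log L)$. By (4.10), it suffices to evaluate $\log B(e^L)$.

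Let $\alpha>1$. The function $g(y^{-\alpha})$ is bounded, almost everywhere continuous, and equal to $y^{-\alpha}$ for large $y$. Convergence of Riemann sums gives
$$\sum_jg(L/j^\alpha)\sim L^{1/\alpha}\int_0^\infty g(y^{-\alpha})\,dy.$$
For $\alpha=1$,
$$\log B(e^L)=\sum_{j\le L/\log(2\pi)}\big(L/j+O(1)\big)\sim L\log L.$$
For $\alpha<1$, (4.8) and dominated convergence give
$$\log B(e^L)=\sum_k\omega_k\big\lfloor(L/\log(2\pi k))^{1/\alpha}\big\rfloor\sim C_\alpha L^{1/\alpha}.\qquad\square$$

### 4.6. Proof of Theorem 3.4

By Lemma 4.1, $\rho_p\sim1/T_p$, and $T_4$ does not depend on $\gamma$. The estimator $X_l\mathbb I(c_l\le t)$ has maximal risk at most $t^{-2}+\varepsilon^2N(t)$. For $t=xT_2$ with $x<1$, this is $(x^{-2}+o(1))T_2^{-2}$ by (4.1). Letting $x\uparrow1$ slowly proves the first assertion. From now on we assume (3.6).

#### 4.6.1. Probability measures

Let $w(x)$ be the sum of $1/k$ over the pairs $(j,k)$ with $e^{x-1}<t_{jk}\le e^x$. All these pairs have $\sigma_j\le x$.

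For a given $k$, the admissible $\sigma_j$ lie in an interval of length less than $1$. So the pairs with $k\le x$ contribute at most $\mu(x)(1+\log x)$. For a given $j$, the pairs with $k>x$ contribute at most $1/x+1/\sigma_j\le2/\sigma_j$, by (4.8). Since $A(x)\le C\mu(x)\log x$, we obtain for large $x$
$$w(x)\le C\mu(x)\log x=\exp(o(e^x)). \tag{4.11}$$

As $k\le t_{jk}^{1/\sigma_1}$, the number of these pairs is also at most $\exp(o(e^x))$. Hence $Z(h)\le2\sum_{j,k}\exp(-ht_{jk}^2)<\infty$ for all $h>0$. Following [7, 10], we introduce the probability measures
$$\mathbf P_h(l)=\exp(-hc_l^2-Z(h)),$$
under which the coordinates $l_j$ are independent.

**Lemma 4.5.** *As $h\to0$, we have $\Lambda:=\mathbf E_h(hc_l^2)\to\infty$ and $\operatorname{Var}_h(hc_l^2)=o(\Lambda^2)$.*

*Proof.* Write $h=e^{-2L}$ and $m_j=e^{L/\sigma_j}/(2\pi)$. Then $hc_l^2=\sum_j\zeta_j$, where $\zeta_j=(|l_j|/m_j)^{2\sigma_j}$. We have
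$$m_j/e\le e^{Z_j(h)}\le1+2m_j\Gamma(1+1/(2\sigma_j)). \tag{4.12}$$
If $\sigma_j\le\sqrt{2L}$ and $L$ is large, then $m_j\ge2(2\sigma_j+1)$. Consequently,
$$\sum_{1\le k\le m_j}(k/m_j)^{2\sigma_j}\ge\frac{m_j}{2\sigma_j+1}-1\ge\frac{m_j}{4\sigma_j+2}.$$
By (4.12), $\mathbf E_h\zeta_j\ge c/\sigma_j$ for these $j$. Hence
$$\Lambda\ge cA(\sqrt{2L})\to\infty. \tag{4.13}$$

For fixed $\delta>0$,
$$\operatorname{Var}_h(hc_l^2)\le\delta\Lambda^2+\sum_j\mathbf E_h\big[\zeta_j^2\,\mathbb I(\zeta_j>\delta\Lambda)\big].$$
If $x=ht_{jk}^2\ge1$, then $k\le m_jx^{1/(2\sigma_1)}$. So (4.12) gives $\mathbf P_h(|l_j|=k)\le Ck^{-1}x^{1/(2\sigma_1)}e^{-x}$. The last sum is therefore at most
$$Ce^{-\delta\Lambda/2}\sum_{i\ge1}w(L+i)\exp(-e^{2i-2}/4)\le Ce^{-\delta\Lambda/2}\mu(2L)\log(2L).$$
Here we used the first bound in (4.11) for $i\le L$ and the second for $i>L$. The right-hand side tends to zero by (3.6) and (4.13). Since $\delta$ is arbitrary, the lemma follows. □

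#### 4.6.2. Proof of (3.7)

Put $T=T_p$ and $\Psi(h)=p\log(\sqrt h/\varepsilon)-Z(h)$. We must show that $\sup_h\Psi(h)/h\sim T^2$.

*Upper bound.* Since $(\varepsilon T)^{-p}\le N(T)\le e^{Z(h)+hT^2}$, we have
$$\Psi(h)\le hT^2+\tfrac p2\log(hT^2).$$
Fix $b\ge e$. If $hT^2\ge b$, then $\Psi(h)/h\le T^2(1+p\log b/(2b))$. If $hT^2<b$, then $e^{Z(h)}\ge e^{-4b}N(2T)$, and by (4.1)
$$e^{\Psi(h)}\le b^{p/2}e^{4b}N(T)/N(2T)\to0 .$$
So $\Psi(h)<0$ for all such $h$ when $\varepsilon$ is small. Letting $b\to\infty$ gives $\sup_h\Psi(h)/h\le(1+o(1))T^2$.

*Lower bound.* Fix $\delta\in(0,1/3)$. The mean $\mathbf E_hc_l^2=-Z'(h)$ is continuous and decreasing in $h$, and it tends to infinity as $h\to0$. For small $\varepsilon$, choose $h$ with $\mathbf E_hc_l^2=(1-2\delta)T^2$. Then $h\to0$. By Lemma 4.5 and Chebyshev's inequality, $hT^2\to\infty$ and eventually
$$\mathbf P_h\big((1-3\delta)T^2\le c_l^2\le(1-\delta)T^2\big)\ge\tfrac12 .$$
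For $t=T\sqrt{1-\delta}<T$, this gives
$$(\varepsilon t)^{-p}>N(t)\ge\tfrac12\exp\big(Z(h)+(1-3\delta)hT^2\big).$$
Therefore, for small $\varepsilon$,
$$\Psi(h)\ge(1-3\delta)hT^2+\tfrac p2\log(ht^2)-\log2\ge(1-3\delta)hT^2 .$$
Letting $\delta\to0$ completes the proof. □
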